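# THE SHARP LISTENING RATIO FOR MULTI-TEAM DIFFUSION LEARNING IN STRONGLY MONOTONE GAMES OVER WEAK LINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the m-ATC-ITC algorithm, each of $T$ teams simulates its opponents and corrects the simulation through cross-team links. This work asks how unequal the teams' listening rates can be before the network can lock into permanently inconsistent beliefs. We consider smooth, strongly monotone, nonlinear games, weak links, and teams whose pooled knowledge of the opponents' gradients is correct. For every $T\ge3$ we determine the critical ratio $R_T$ between the largest and smallest rates. Below $R_T$, the first-, second-, and fourth-order error moments are stable for small step-sizes, uniformly in the link strength. Above $R_T$, geometrically spaced rates admit a game that traps the algorithm away from its Nash equilibrium, for arbitrarily small step-sizes and matching link strengths. The constants $R_T$ decrease to $e^{2\ell}\approx42.53$, where $\ell$ is the least positive root of $\cos\ell\cosh\ell=-1$. For $T\ge5$ the threshold is invisible to linearization: for geometric rates just above it, all quadratic games in this class remain stable.

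***Index Terms*—** Multi-network game, diffusion learning, weak links, spurious steady state, Nash equilibrium

## 1. INTRODUCTION

Diffusion learning has been extended from cooperative networks [1] to two competing teams [2], [3] and, through the m-ATC-ITC algorithm, to any number of teams [4]. In [3] and [4], an agent does not merely wait for news about an opponent. It advances its estimate along the opponent's gradient and then mixes in whatever it hears. Each team therefore runs a private copy of the whole game. Since competitors reveal little to one another, these copies may be only weakly coupled.

Stability is known for a fixed network and a sufficiently small step-size, under strong monotonicity for two teams [3] and under block diagonal dominance for $T$ teams [4]. Related guarantees under partial-decision information also tie the step-size to the graph [5], [6]. The closest study of weak links is [7], which computes the bias of a two-team quadratic game and gives a topology-independent step-size for that game. These results do not say whether, in a nonlinear multi-team game, the copies must agree when listening is as slow as learning.

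We show that the answer is governed by one *listening rate* $\lambda_t$ per team. The contributions are as follows: (1) we give a closed-form polygon condition on the rates that guarantees stability uniformly over weak links, for all smooth strongly monotone games with correct pooled knowledge; (2) when the polygon inequality is strictly reversed, we construct a trapping game, provided the distinct rates form a geometric progression or number at most four; (3) we deduce the sharp ratio $R_T$ for every $T\ge3$; and (4) we prove that for $T\ge5$ and geometric rates, nonlinear games fail strictly earlier than quadratic ones. Whether the polygon condition is sharp for every irregular pattern of five or more rates is left open.

Several tools are borrowed. The centroid decomposition is standard [1], Lyapunov functions of pairwise differences come from synchronization theory [8], and worst-case operators are built by interpolation as in [9]. Vectors with one prescribed zero coordinate each, as in Lemma 3, also arise in quantum state exclusion [10], [11]. The dual certificates of [11] are of the same type as inequality (8).

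## 2. NETWORK MODEL AND ALGORITHMS

### 2.1. Game Formulation

The agents are divided into teams $\mathcal N^{(1)},\dots,\mathcal N^{(T)}$. Team $t$ controls the block $x^{(t)}\in\mathbb R^{M_t}$ of $x\in\mathbb R^M$ and minimizes $J^{(t)}=\sum_{k\in\mathcal N^{(t)}}p_k^{(t)}J_k^{(t)}$. We write
$$F(x)=\mathrm{col}\{\nabla_tJ^{(t)}(x)\}_{t\in[T]}.$$
Agent $k\in\mathcal N^{(t)}$ knows a field $g_k=\mathrm{col}\{g_k^{(\tau)}\}$. Its own block is $g_k^{(t)}=\nabla_tJ_k^{(t)}$, and the other blocks model the opponents' gradients. Boldface denotes random quantities.

### 2.2. The m-ATC-ITC algorithm

With step-size $\mu$ and gradient noise $\boldsymbol s_{k,i}$, agent $k\in\mathcal N^{(t)}$ performs the following steps [4]:
$$\begin{aligned}
\boldsymbol\psi_{k,i}&=\boldsymbol x_{k,i-1}-\mu\big(g_k(\boldsymbol x_{k,i-1})+\boldsymbol s_{k,i}\big),\\
\boldsymbol x^{(t)}_{k,i}&=\sum_{\ell\in\mathcal N^{(t)}}a^{(t)}_{\ell k}\boldsymbol\psi^{(t)}_{\ell,i},\\
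\boldsymbol x^{(\tau)}_{k,i}&=\sum_{\ell\in\mathcal N^{(t)}}c^{(tt)}_{\ell k}\boldsymbol\psi^{(\tau)}_{\ell,i}+\sum_{\ell\in\mathcal N^{(\tau)}}c^{(\tau t)}_{\ell k}\boldsymbol x^{(\tau)}_{\ell,i},\qquad \tau\ne t.
\end{aligned}\tag{1}$$
Team step-sizes $\mu^{(t)}$ with fixed ratios reduce to this case upon dividing block $t$ by $\sqrt{\mu^{(t)}/\mu}$.

**Assumption 1** (Network structure). *The matrices $A^{(t)}$ and $\bar C^{(t)}$ are primitive and left-stochastic, with Perron vectors $p^{(t)}$ and $q^{(t)}$. For a link strength $\epsilon\ge0$,*
$$C^{(tt)}=\bar C^{(t)}\big(I-\epsilon\,\mathrm{diag}\{b_k\}_{k\in\mathcal N^{(t)}}\big),\qquad C^{(\tau t)}=\epsilon W^{(\tau t)},$$
*where $W^{(\tau t)}$ is nonnegative and nonzero, and its column $k$ sums to $b_k$.*

The column sums cannot depend on $\tau$, because $[C^{(tt)};C^{(\tau t)}]$ must be left-stochastic [4].

**Definition 1** (Listening rates). *The listening rate of team $t$ is $\lambda_t=\sum_{k\in\mathcal N^{(t)}}q_k^{(t)}b_k>0$. Number the teams so that $\lambda_1\le\dots\le\lambda_T$, read the index $T+1$ as $1$, and set*
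$$\phi_{rs}=\arcsin\frac{|\lambda_r-\lambda_s|}{\lambda_r+\lambda_s},\qquad \Theta=\sum_{t=1}^T\phi_{t,t+1}.\tag{2}$$

Let $\xi_t=\frac12\log\lambda_t$ and $\mathrm{gd}=\arcsin\circ\tanh$. Then $\phi_{rs}=\mathrm{gd}|\xi_r-\xi_s|$. The function $\mathrm{gd}$ is increasing and strictly concave on $[0,\infty)$, with slope one at the origin. The perimeter $\Theta$ depends only on the set of distinct rates.

## 3. THEORETICAL ANALYSIS

### 3.1. Assumptions of the game

**Assumption 2** (Loss functions). *For some $\nu>0$, $(F(x)-F(y))^{\mathsf T}(x-y)\ge\nu\|x-y\|^2$ for all $x,y$. Each $g_k$ is Lipschitz and has a Lipschitz Jacobian.*

There is then a unique Nash equilibrium $x^\star$, and $F(x^\star)=0$ [12, Thm. 2.3.3]. Diagonal dominance is not required.

**Assumption 3** (Pooled knowledge). *For all $\tau\ne t$, $\sum_{k\in\mathcal N^{(t)}}q_k^{(t)}g_k^{(\tau)}=\nabla_\tau J^{(\tau)}$.*

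In the knowledge model of [4], this holds, for example, when teammates share a risk function and differ only in their data. It is an additional restriction, imposed because at $\epsilon=0$ a team has nothing but its own model to rely on.

**Assumption 4** (Gradient noise process). *Given the past, $\boldsymbol s_{k,i}$ has zero mean and fourth moment at most a constant times $1+\|\boldsymbol x_{k,i-1}\|^4$.*

Let $\boldsymbol X_i=\mathrm{col}\{\boldsymbol x_{k,i}\}$ and $\widetilde{\boldsymbol X}_i=\mathbf 1\otimes x^\star-\boldsymbol X_i$. Write $\|\cdot\|_{L^4}=(\mathbb E\|\cdot\|^4)^{1/4}$.

**Definition 2** (Uniform stability). *The algorithm is uniformly stable if there are $\mu_0,\epsilon_0,\alpha,L>0$ such that, for all $0<\mu\le\mu_0$, all $0\le\epsilon\le\epsilon_0$, and all initial states with finite fourth moment,*
$$\|\widetilde{\boldsymbol X}_i\|_{L^4}^2\le L(1-\alpha\mu)^i\|\widetilde{\boldsymbol X}_0\|_{L^4}^2+L\mu,\qquad\limsup_{i\to\infty}\|\mathbb E\widetilde{\boldsymbol X}_i\|\le L\mu.\tag{3}$$

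The limiting first, second, and fourth moments are then $O(\mu)$, $O(\mu)$, and $O(\mu^2)$, as in [4], but with no relation imposed between $\mu$ and $\epsilon$. Below, $\alpha$ and $L$ denote positive constants that may change from line to line and depend on neither $\mu$ nor $\epsilon$.

### 3.2. Main results

We introduce four linear maps.

- $\mathcal A$ combines within each team $t$, using $A^{(t)}$ on block $t$ and $\bar C^{(t)}$ on the other blocks.
- For $k\in\mathcal N^{(t)}$, $(\mathcal LX)_k^{(t)}=0$ and $(\mathcal LX)_k^{(\tau)}=\sum_{\ell\in\mathcal N^{(\tau)}}w^{(\tau t)}_{\ell k}(x_k^{(\tau)}-x_\ell^{(\tau)})$ for $\tau\ne t$.
- $\Pi X=Y=\mathrm{col}\{y_t\}$ collects the team centroids $y_t\in\mathbb R^M$, using weights $p^{(t)}$ on block $t$ and $q^{(t)}$ elsewhere.
- $\mathcal EY$ gives every agent of team $t$ the vector $y_t$.

Thus $y_t$ is the belief of team $t$, and $z=\mathrm{col}\{y_t^{(t)}\}$ is the profile actually played. Put $G(X)=\mathrm{col}\{g_k(x_k)\}$, $\boldsymbol S_i=\mathrm{col}\{\boldsymbol s_{k,i}\}$, $F(Y)=\mathrm{col}\{F(y_t)\}$, and $\Lambda Y=\mathrm{col}\{\lambda_t(y_t-z)\}$.

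**Lemma 1** (State recursion). *Under Assumptions 1 and 3,*
$$\boldsymbol X_i=(I-\epsilon\mathcal L)\mathcal A\big(\boldsymbol X_{i-1}-\mu G(\boldsymbol X_{i-1})-\mu\boldsymbol S_i\big),\tag{4}$$
$$\Pi\mathcal E=I,\quad\Pi\mathcal A=\Pi,\quad\mathcal A\mathcal E=\mathcal E,\quad\Pi\mathcal L\mathcal E=\Lambda,\quad\Pi G(\mathcal EY)=F(Y).\tag{5}$$
*Moreover, $\mathcal A$ has spectral radius less than one on $\ker\Pi$.*

*Proof.* Substituting $c^{(tt)}_{\ell k}=\bar c^{(t)}_{\ell k}(1-\epsilon b_k)$ into (1) gives (4). The first three identities and the last claim follow from the Perron–Frobenius theorem. For $k\in\mathcal N^{(t)}$ and $\tau\ne t$ we have $(\mathcal L\mathcal EY)_k^{(\tau)}=b_k(y_t^{(\tau)}-z^{(\tau)})$, which gives the fourth identity. The fifth follows from Assumption 3 and the definition of $J^{(t)}$. □

Let $D=\mathrm{diag}\{\lambda_t\}$, and let $e_t$ be the standard basis of $\mathbb R^T$. For $f\in\mathbb R^T$ and $v_t=\sqrt{\lambda_t}f_t$, we will use the identity
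$$(f_r-f_s)(\lambda_rf_r-\lambda_sf_s)=v_r^2+v_s^2-\frac{2v_rv_s}{\cos\phi_{rs}}.\tag{6}$$

**Lemma 2** (Polygon inequality). *If $\Theta<\pi$, there are $\delta_t\in(0,\pi/2)$ and $\alpha>0$ such that*
$$Q=\sum_{t=1}^T\cot\delta_t\,(e_t-e_{t+1})(e_t-e_{t+1})^{\mathsf T}\tag{7}$$
*satisfies*
$$f^{\mathsf T}QDf\ge\alpha f^{\mathsf T}Qf\quad\text{whenever } f \text{ has a zero entry}.\tag{8}$$

*Proof.* Choose $\delta_t\in(\phi_{t,t+1},\pi/2)$ with $P=\sum_t\delta_t<\pi$. By (6),
$$f^{\mathsf T}QDf\ge\sum_t\frac{(v_t^2+v_{t+1}^2)\cos\delta_t-2|v_tv_{t+1}|}{\sin\delta_t}.$$
The $t$-th term equals $\int_0^{\delta_t}(u'^2-u^2)$, where $u''+u=0$, $u(0)=|v_t|$, and $u(\delta_t)=|v_{t+1}|$. Join these arcs around the cycle, starting from a zero entry of $f$. The result is a function on $[0,P]$ that vanishes at both ends.

Wirtinger's inequality [13] states that such a function satisfies $\int u'^2\ge(\pi/P)^2\int u^2$, with equality only for multiples of $\sin(\pi\,\cdot/P)$. Hence $f^{\mathsf T}QDf>0$ for $f\ne0$, and compactness gives (8). □

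**Theorem 1** (Stability of error moments). *Under Assumptions 1–4, if $\Theta<\pi$, then m-ATC-ITC is uniformly stable.*

*Proof.* Translate so that $x^\star=0$. Write $X=\mathcal EY+Z$ with $Z\in\ker\Pi$. On $\ker\Pi$, choose an inner-product norm with $|\mathcal AZ|\le(1-\alpha)|Z|$. Define
$$\langle Y,Y'\rangle=\sum_{r,s}Q_{rs}\,y_r^{\mathsf T}y'_s,\qquad d=d(Y)=\langle Y,Y\rangle^{1/2}.$$
The seminorm $d$ is equivalent to $\max_{r,s}\|y_r-y_s\|$. Hence $\|y_t-z\|$, $d(\Lambda Y)$, and $d(F(Y))$ are all at most $Ld$. Furthermore,
$$\langle Y,\Lambda Y\rangle\ge\alpha d^2,\qquad\langle Y,F(Y)\rangle\ge\nu d^2.\tag{9}$$
For the first inequality, apply (8) to each scalar coordinate of $(y_t-z)_{t\in[T]}$. A coordinate in block $\tau$ vanishes at $t=\tau$. For the second, apply strong monotonicity along each edge of (7).

*One step without noise.* Let $\eta=\mu+\epsilon$ and $N=1+\|z\|+d+|Z|$. The map $\mathcal L$ annihilates consensus states and has zero own-strategy rows. Lemma 1 therefore gives
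$$\begin{aligned}
z^+&=z-\mu F(z)+O\big(\mu(d+|Z|)\big),\\
Y^+&=Y-\epsilon\Lambda Y-\mu F(Y)+O(\eta|Z|+\mu\epsilon N),\\
Z^+&=\mathcal AZ+O\big(\epsilon(d+|Z|)+\mu N\big).
\end{aligned}$$
By (9), $d(Y-\epsilon\Lambda Y-\mu F(Y))^2\le(1-2\alpha\epsilon-2\nu\mu+L\eta^2)d^2$. For small $\eta$, it follows that
$$\begin{aligned}
\|z^+\|&\le(1-\alpha\mu)\|z\|+L\mu(d+|Z|),\\
d^+&\le(1-\alpha\eta)d+L\eta|Z|+L\mu\epsilon N,\\
|Z^+|&\le(1-\alpha)|Z|+L\epsilon d+L\mu N.
\end{aligned}\tag{10}$$

*Fourth moment.* Let $\boldsymbol U$ be determined by the past, and let $\boldsymbol V$ have zero conditional mean. In any semi-inner product,
$$\|U+V\|^4\le\|U\|^4+4\|U\|^2\langle U,V\rangle+8\|U\|^2\|V\|^2+3\|V\|^4.$$
Taking expectations gives $\|\boldsymbol U+\boldsymbol V\|_{L^4}^2\le\|\boldsymbol U\|_{L^4}^2+4\|\boldsymbol V\|_{L^4}^2$.

Let $\mathsf v_i\in\mathbb R^3$ list the squared $L^4$ norms of $\|\boldsymbol z_i\|$, $\boldsymbol d_i$, and $|\boldsymbol Z_i|$. The noise adds at most $L\mu^2(1+\mathbf 1^{\mathsf T}\mathsf v_{i-1})$ to each entry. Take $L^4$ norms in (10) and square them, using $((1-\gamma)a+b)^2\le(1-\gamma)a^2+b^2/\gamma$. Entrywise, we obtain
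$$\mathsf v_i\le\big(I-\alpha\mathsf D+L\mathsf D\mathsf U+L\eta\,\mathsf D\mathbf 1\mathbf 1^{\mathsf T}\big)\mathsf v_{i-1}+L\mu\,\mathsf D\mathbf 1.\tag{11}$$
Here $\mathsf D=\mathrm{diag}\{\mu,\eta,1\}$, the matrix $\mathsf U$ has ones above the diagonal and zeros elsewhere, and we take $\alpha\le 1\le L$.

Let $\mathsf w=\mathrm{col}\{\varkappa^2,\varkappa,1\}$ with $\varkappa=8L/\alpha$. For small $\eta$, the matrix in (11) is nonnegative and maps $\mathsf w$ to at most $(I-\frac\alpha2\mathsf D)\mathsf w$. By induction,
$$\mathsf v_i\le\big[(1-\alpha\mu/2)^i\|\mathsf v_0\|_\infty+2L\mu/\alpha\big]\mathsf w,\tag{12}$$
which proves the first bound in (3).

*First moment.* Replace each $g_k$ by its affine approximation at $x^\star$. Strong monotonicity and the identities (5) are preserved. The mean $\mathbb E\boldsymbol X_i$ obeys the resulting noise-free recursion, up to an error $O(\mu\,\mathbb E\|\boldsymbol X_{i-1}\|^2)$, which is $O(\mu^2)$ for large $i$. By (10), the *unsquared* vector $(\|z\|,d,|Z|)$ associated with $\mathbb E\boldsymbol X_i$ then satisfies (11). Applying (12) proves the second bound. □

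The hypothesis $\Theta<\pi$ was used only for the middle line of (10). For a small constant $c$ depending on the game and the network, that line holds for arbitrary rates in two regimes. If $\epsilon\le c\mu$, any positive weights in (7) suffice. If $\mu\le c\epsilon$, one can take $d^2=\sum_t\|y_t-z\|^2$. Failure therefore requires $\epsilon$ and $\mu$ to be of the same order.

### 3.3. Persistent disagreement

To reverse Theorem 1, we need a configuration of beliefs that is compatible with monotonicity for *all* pairs of teams, including those not adjacent on the cycle. We obtain it by folding half of a great circle into the positive orthant.

**Lemma 3** (Folded polygon). *Let $\lambda_1<\dots<\lambda_T$ satisfy $\Theta=\pi$. Suppose that $T\le4$ or that the rates form a geometric progression. Then there are unit vectors $u_1,\dots,u_T\in\mathbb R^T$ such that*
$$u_t^{(t)}=0,\qquad u_r^{\mathsf T}u_s\ge\cos\phi_{rs}\quad\text{for all } r,s,t.$$

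*Proof.* Necessarily $T\ge3$. Put $\theta_1=0$ and $\theta_{t+1}=\theta_t+\phi_{t,t+1}$ for $t<T$, so that $\theta_T=\pi-\phi_{1T}$. For $r\le s$, write
$$\begin{aligned}
\kappa_{rs}&=\operatorname{sech}(\xi_s-\xi_r)=\cos\phi_{rs},& h_{rs}&=\tanh(\xi_s-\xi_r)=\sin\phi_{rs},\\
\gamma_{rs}&=\cos(\theta_s-\theta_r),&\sigma_{rs}&=\sin(\theta_s-\theta_r).
\end{aligned}$$
For consecutive indices $(\gamma,\sigma)=(\kappa,h)$, while $(\gamma_{1T},\sigma_{1T})=(-\kappa_{1T},h_{1T})$. We will use, for all real $a,b$,
$$\operatorname{sech}(a+b)-\operatorname{sech}a\operatorname{sech}b=-\operatorname{sech}(a+b)\tanh a\tanh b.\tag{13}$$
For $1<t<T$, define the positive weights
$$m_t=\frac{h_{1t}(\kappa_{1,t-1}-\kappa_{1,t+1})}{2\sigma_{1t}},\qquad m_t'=\frac{h_{tT}(\kappa_{t+1,T}-\kappa_{t-1,T})}{2\sigma_{tT}},$$
and set
$$\Gamma_{rs}=\gamma_{rs}+2\sum_{r<t<s}m_t\sigma_{rt}\sigma_{ts}.\tag{14}$$
Steps 1–3 show that $\Gamma_{rs}\ge\kappa_{rs}$. Step 4 realizes $\Gamma$ as a Gram matrix.

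*Step 1: the first row.* For $1\le j<s$, let
$$E_j=\frac{\kappa_{1,j+1}\sigma_{js}-\kappa_{1j}\sigma_{j+1,s}}{\sigma_{j,j+1}}.$$
Expand $\sigma_{j\pm1,s}$ by the addition formula about $\theta_j$ and use (13). This gives
$$E_j=\kappa_{1j}\gamma_{js}-h_{1j}\kappa_{1,j+1}\sigma_{js},\qquad E_{j-1}=\kappa_{1j}\gamma_{js}-h_{1j}\kappa_{1,j-1}\sigma_{js},$$
the second for $j\ge2$. Hence $E_j-E_{j-1}=2m_j\sigma_{1j}\sigma_{js}$. Since $E_1=\gamma_{1s}$ and $E_{s-1}=\kappa_{1s}$, we obtain $\Gamma_{1s}=\kappa_{1s}$. Reversing the order of the teams gives likewise
$$\kappa_{rT}=\gamma_{rT}+2\sum_{r<t<T}m'_t\sigma_{rt}\sigma_{tT}.\tag{15}$$

*Step 2: the last column.* For $1\le j<T$, let
$$\Phi_j=2\sum_{t=2}^j(m_t-m_t')\sigma_{1t}\sigma_{tT},$$
and write $n=j+1$. The two telescoping sums of Step 1, together with $\kappa_{1T}=-\gamma_{1T}$, give
$$h_{jn}\Phi_j=\kappa_{1n}\sigma_{jT}-\kappa_{1j}\sigma_{nT}+\kappa_{jT}\sigma_{1n}-\kappa_{nT}\sigma_{1j}.$$
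Let $S=\sin(\phi_{jn}+\phi_{1T})=h_{jn}\kappa_{1T}+\kappa_{jn}h_{1T}>0$. Because $\Theta=\pi$,
$$S\sigma_{1n}=\sigma_{1j}h_{1T}+\sigma_{nT}h_{jn},\qquad S\sigma_{jT}=\sigma_{nT}h_{1T}+\sigma_{1j}h_{jn}.$$
After substitution, the coefficient of $\sigma_{1j}$ in $Sh_{jn}\Phi_j$ is, by (13),
$$h_{jn}(\kappa_{1n}-\kappa_{nT}\kappa_{1T})+h_{1T}(\kappa_{jT}-\kappa_{jn}\kappa_{nT})=h_{jn}h_{1T}h_{nT}(\kappa_{1n}-\kappa_{jT}).$$
The coefficient of $\sigma_{nT}$ is its mirror image. Therefore
$$S\,\Phi_j=h_{1T}\,(\kappa_{1n}-\kappa_{jT})\,(\sigma_{1j}h_{nT}-\sigma_{nT}h_{1j}).\tag{16}$$
In particular, $\Phi_1=\Phi_{T-1}=0$. For $r\ge2$, the ratio $\rho_t=\sigma_{rt}/\sigma_{1t}$ increases in $t$ from $\rho_r=0$. Summation by parts in (14) and (15) gives
$$\Gamma_{rT}-\kappa_{rT}=-\sum_{t=r}^{T-2}\Phi_t(\rho_{t+1}-\rho_t).\tag{17}$$

If $T\le4$, the last factor of (16) vanishes for every $j$. Every pair of indices is then consecutive or contains $1$ or $T$, so $\Gamma=\kappa$ and we may proceed to Step 4.

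*Step 3: geometric rates, $T\ge5$.* Let $\Delta$ be the spacing of the $\xi_t$, and let $\omega=\mathrm{gd}(\Delta)/\Delta<1$. Then $\theta_s-\theta_r=\omega(\xi_s-\xi_r)$. Since $4\,\mathrm{gd}(1/2)+\mathrm{gd}(2)>3.22>\pi$, we have $\Delta<1/2$.

On $[\Delta,(T-1)\Delta]$, concavity gives $\mathrm{gd}\,\xi\le\omega\xi$, while $\Theta=\pi$ gives $\omega\xi\le\pi-\mathrm{gd}\,\xi$. On this interval, therefore,
$$\sin\omega\xi\ge\tanh\xi,\qquad|\cot\omega\xi|\le\operatorname{csch}\xi.\tag{18}$$

*(a) The sign of $\Phi_j$.* With $a=(j-1)\Delta$ and $b=(T-j-1)\Delta$, Eqn. (16) reads
$$S\Phi_j=h_{1T}\big(\operatorname{sech}(a+\Delta)-\operatorname{sech}(b+\Delta)\big)\big(\sin\omega a\tanh b-\sin\omega b\tanh a\big).$$
This expression is symmetric in $a,b$ and vanishes if $ab=0$ or $a=b$. For $0<a<b$, the sum-to-product formulas show that it is negative exactly when $\chi(b-a)>\chi(b+a)$, where $\chi(\xi)=\tan(\omega\xi/2)/\sinh\xi$. This holds because, by (18),
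$$(\log\chi)'=\omega/\sin\omega\xi-\coth\xi<0.$$
We conclude that
$$\Phi_j\le0\ \text{ for all } j,\qquad\Phi_2<0.\tag{19}$$
By (17), $\Gamma_{rT}\ge\kappa_{rT}$.

*(b) The sequence $m_t$ is unimodal.* Up to a constant factor, $m_t$ is the value at $\xi=(t-1)\Delta$ of
$$\frac{\sinh^2\xi}{\cosh(\xi-\Delta)\cosh\xi\cosh(\xi+\Delta)\sin\omega\xi}.$$
Let $\Sigma_l=\sum_{j=-1}^{1}\tanh^l(\xi+j\Delta)$. The logarithmic derivative of this function is $\zeta=2\coth\xi-\Sigma_1-\omega\cot\omega\xi$. By (18),
$$\zeta'\le\Sigma_2-1-\coth^2\xi<\Sigma_1-2\coth\xi=-\zeta-\omega\cot\omega\xi.$$
Thus $e^\xi\zeta$ decreases while $\omega\xi\le\pi/2$. If $\omega\xi\ge\pi/2$, then $\xi>\pi/2$ and
$$\zeta\le2\coth\xi+\operatorname{csch}\xi-2\tanh\xi-\tanh(\xi-\tfrac12).$$
The right side is decreasing, and at $\pi/2$ it is less than $2.616-2.624<0$. Hence $\zeta$ changes sign at most once, from positive to negative.

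*(c) The remaining pairs.* For $2\le r<s\le T$, translation invariance and Step 1 give $\kappa_{rs}=\Gamma_{1,s-r+1}$. Therefore
$$\Gamma_{rs}-\kappa_{rs}=2\sum_{r<t<s}\big[(m_t-m_{t-r+1})\sigma_{rt}\sigma_{tT}\big]\frac{\sigma_{ts}}{\sigma_{tT}}.$$
By (b), the bracketed terms, for $r<t<T$, are first nonnegative and then nonpositive. Their total is $(\Gamma_{rT}-\kappa_{rT})/2\ge0$, so all their partial sums are nonnegative. The multipliers $\sigma_{ts}/\sigma_{tT}$ are nonnegative and nonincreasing in $t$. Summation by parts gives $\Gamma_{rs}\ge\kappa_{rs}$.

*Step 4: the vectors.* We choose $m_1$ and $m_T$ so that
$$\sum_{t=1}^Tm_t\sin(\theta_t-a)\sin(\theta_t-b)=\cos(a-b)\quad\text{for all } a,b.\tag{20}$$
Both sides are symmetric bilinear forms in $(\cos a,\sin a)$ and $(\cos b,\sin b)$, so it suffices to check $a,b\in\{\theta_1,\theta_T\}$. The mixed case is the identity $\Gamma_{1T}=\kappa_{1T}=-\gamma_{1T}$. The other two cases determine $m_T$ and $m_1$.

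Evaluating (20) at $(\theta_1,\theta_{T-1})$ gives
$$2m_T\sigma_{1T}\sigma_{T-1,T}=\gamma_{1,T-1}+\Gamma_{1,T-1}>\gamma_{1T}+\kappa_{1T}=0.$$
Thus $m_T>0$. Evaluating at $(\theta_2,\theta_T)$ gives $m_1>0$ in the same way. Finally, set
$$u_r^{(t)}=\sqrt{m_t}\,|\sin(\theta_t-\theta_r)|.$$
By (20), these are unit vectors. For $r<s$, the absolute values reverse the sign of exactly the terms with $r<t<s$, so $u_r^{\mathsf T}u_s=\Gamma_{rs}$. □

**Theorem 2** (Trapping games). *Fix a network satisfying Assumption 1 with $\Theta>\pi$. Suppose that its distinct rates form a geometric progression or number at most four. For any dimensions $M_t\ge1$, there exist a $C^\infty$ game satisfying Assumptions 2 and 3 with $g_k=F$ for all $k$, a state $X^\circ$, and $\alpha>0$ with the following property. For every sufficiently small $\mu$ and $\epsilon=\mu$,*
$$\|\boldsymbol X_0-X^\circ\|_\infty\le\alpha,\quad\sup_i\|\boldsymbol S_i\|_\infty\le\alpha\quad\Longrightarrow\quad\inf_i\|\boldsymbol z_i-x^\star\|\ge\alpha.$$
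*In particular, uniform stability fails, even without noise.*

*Proof.* First let all $M_t=1$. By continuity, the rates $\lambda_t^\vartheta$ have perimeter $\pi$ for some $\vartheta\in(0,1)$. Apply Lemma 3 to their distinct values. Teams with a repeated rate share a vector, and the extra coordinates are set to zero. We obtain unit vectors with $u_t^{(t)}=0$ and $u_r^{\mathsf T}u_s>\cos\phi_{rs}$ whenever $\lambda_r\ne\lambda_s$. For $y_t=u_t/\sqrt{\lambda_t}$ and such pairs, (6) gives
$$(y_r-y_s)^{\mathsf T}(\lambda_ry_r-\lambda_sy_s)<0.\tag{21}$$

*The game.* By (21), for small $\beta>0$ the assignment $y_t\mapsto(1+\beta\lambda_t)y_t$ is a strict contraction. It remains one when extended as a constant to a small ball around each $y_t$. Kirszbraun's theorem [14] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Extend the map in this way and convolve it with a narrow mollifier. This yields a smooth strict contraction $B$, with bounded derivatives, that is still constant near each $y_t$.

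The map $F=(I-B)/\beta$ is strongly monotone, and
$$F(x)=\beta^{-1}(x-y_t)-\lambda_ty_t\quad\text{near } y_t.\tag{22}$$
It is the gradient map of the game
$$J^{(t)}(x)=\int_0^{x^{(t)}}F^{(t)}(a,x^{-(t)})\,da,$$
and we give this risk to every agent of team $t$. For $M_t>1$, add $\|\cdot\|^2/(2\beta)$ in the remaining coordinates and pad each $y_t$ with zeros. Then (22) is unchanged.

Monotonicity between $y_t$ and $x^\star$ gives $y_t^{\mathsf T}x^\star\ge\|y_t\|^2$, so $x^\star\ne0$. On the other hand, the beliefs $Y^\circ=\mathrm{col}\{y_t\}$ produce the played profile $z=0$.

*The trap.* Let $X^\circ=\mathcal EY^\circ$. Near $X^\circ$, (22) reads $G(X)=(X-X^\circ)/\beta-\mathcal E\Lambda Y^\circ$. By (5), the vector $\mathcal E\Lambda Y^\circ-\mathcal LX^\circ$ lies in $\ker\Pi$, so it equals $(I-\mathcal A)V$ for some $V$. For $\widehat X=X^\circ+\mu V$, we obtain
$$(I-\mu\mathcal L)\mathcal A\big(\widehat X-\mu G(\widehat X)\big)=\widehat X+O(\mu^2).$$
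For small $\mu$, the matrix $(I-\mu\mathcal L)\mathcal A$ is nonnegative with unit row sums. As long as $\boldsymbol X_{i-1}$ is near $X^\circ$, (4) therefore gives
$$\|\boldsymbol X_i-\widehat X\|_\infty\le(1-\mu/\beta)\|\boldsymbol X_{i-1}-\widehat X\|_\infty+\mu\|\boldsymbol S_i\|_\infty+L\mu^2.$$
Fix $\varrho>0$ so small that (22) applies, and $\|z\|\le\|x^\star\|/2$, throughout $\|X-X^\circ\|_\infty\le2\varrho$. For small $\mu$, the box $\|X-\widehat X\|_\infty\le\varrho$ is invariant whenever $\|\boldsymbol S_i\|_\infty\le\varrho/(2\beta)$. Take $\alpha=\frac12\min\{\varrho,\varrho/\beta,\|x^\star\|\}$. □

In the trap, each team is pulled toward $x^\star$ by its own simulation and toward $z$ by listening, and the two pulls cancel.

### 3.4. The sharp ratio

For $T\ge3$, let $R_T=e^{2\ell_T}$, where $\ell_T$ is the unique positive root of
$$(T-1)\,\mathrm{gd}\Big(\frac{\ell}{T-1}\Big)+\mathrm{gd}(\ell)=\pi.\tag{23}$$

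**Theorem 3** (Sharp listening ratio). *Under Assumptions 1–4, the algorithm is uniformly stable whenever $\lambda_T/\lambda_1<R_T$. For every $R>R_T$, every network satisfying Assumption 1 with rates $\lambda_t=\lambda_1R^{(t-1)/(T-1)}$ admits a trapping game. Moreover,*
$$R_T\downarrow e^{2\ell_\infty}\approx42.53,$$
*where $\ell_\infty\approx1.8751$ is the least positive root of $\cos\ell\cosh\ell=-1$.*

*Proof.* Let $\ell=\xi_T-\xi_1$. By concavity, $\Theta$ is at most the left side of (23), with equality for geometric rates. That side is increasing in $\ell$, so Theorems 1 and 2 give the first two claims. It also increases with $T$ to $\ell+\mathrm{gd}\,\ell$. The equation $\ell+\mathrm{gd}\,\ell=\pi$ is equivalent to $\cos\ell=-\operatorname{sech}\ell$ with $\pi/2<\ell<\pi$. □

The last result shows that this threshold cannot be recovered from quadratic games once there are five teams.

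**Theorem 4** (The threshold is nonlinear). *For every $T\ge5$ there is $R_T'>R_T$ with the following property. If the rates are geometric with $R_T<\lambda_T/\lambda_1<R_T'$, then the algorithm is uniformly stable for every game that satisfies Assumptions 1–4 and has affine $F$.*

*Proof.* For affine $F$, the second inequality in (9) holds for every $Q\succeq0$ with kernel $\mathrm{span}\{\mathbf 1\}$, as one sees by writing $Q$ as a sum of rank-one terms. The proof of Theorem 1 thus applies to any such $Q$ for which $f^{\mathsf T}QDf$ is positive definite on each coordinate hyperplane. This is an open condition in the rates, so it suffices to find one such $Q$ at the ratio $R_T$.

Use the notation of Lemma 3, and let $Q_0$ be (7) with $\delta_t=\phi_{t,t+1}$. The proof of Lemma 2, now with $P=\pi$, shows that $f^{\mathsf T}Q_0Df\ge0$ on $\{f_\tau=0\}$. Equality holds only for multiples of the vector $f^\tau$ with entries
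$$f^\tau_s=|\sin(\theta_s-\theta_\tau)|/\sqrt{\lambda_s}.$$
Suppose that some symmetric $Q_1$ with $Q_1\mathbf 1=0$ satisfies $(f^\tau)^{\mathsf T}Q_1Df^\tau>0$ for all $\tau$. Then adding a small positive multiple of $Q_1$ to $Q_0$ gives the required matrix.

If no such $Q_1$ exists, separation from the open positive orthant gives a nonzero $\hat m\ge0$ with $\sum_\tau\hat m_\tau(f^\tau)^{\mathsf T}Q_1Df^\tau=0$ for every symmetric $Q_1$ with $Q_1\mathbf 1=0$. Take $Q_1=(e_r-e_s)(e_r-e_s)^{\mathsf T}$. By (6),
$$\hat\Gamma_{rr}+\hat\Gamma_{ss}=\frac{2\hat\Gamma_{rs}}{\kappa_{rs}},\qquad\hat\Gamma_{rs}:=\sum_t\hat m_t\,|\sin(\theta_t-\theta_r)\sin(\theta_t-\theta_s)|.\tag{24}$$
For $s=r+1$, this reduces to $\sum_t\hat m_t\cos(2\theta_t-\theta_r-\theta_{r+1})=0$. The cases $r=1,2$ force $\sum_t\hat m_t\cos2\theta_t=\sum_t\hat m_t\sin2\theta_t=0$.

After scaling to $\sum_t\hat m_t=2$, the weights $\hat m$ therefore satisfy (20). Hence $\hat\Gamma_{rr}=1$, and $\hat\Gamma_{rs}$ is given by (14) with $\hat m$ in place of $m$. By (24), $\hat\Gamma_{rs}=\kappa_{rs}$ for all pairs.

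The pairs $(1,s)$ form a triangular system, which gives $\hat m_t=m_t$ for $1<t<T$. The pairs $(r,T)$ give $\hat m_t=m'_t$ by (15). Thus $\Phi_2=0$, contradicting (19). □

In this range of ratios, the Nash equilibrium of the trapping game passes the eigenvalue test for all small $\mu$ and $\epsilon$. Yet an open set of initial states never reaches it when $\epsilon=\mu$.

## 4. NUMERICAL EXAMPLES

The following values are evaluated from (23); no simulation is involved.

| $T$ | 3 | 4 | 5 | 6 | $\infty$ |
|---|---|---|---|---|---|
| $R_T$ | 69.76 | 51.98 | 47.46 | 45.58 | 42.53 |

The rates $(1,8,64)$ give $\Theta\approx3.10$ and are safe. Four teams with the same spread, $(1,4,16,64)$, give $\Theta\approx3.25$ and can be trapped.

The rates $(1,9,81)$ give $\Theta\approx3.20$, and here the input to Theorem 2 can be checked by hand. The vectors
$$u_1=\tfrac12(0,1,\sqrt3),\qquad u_2=\tfrac1{\sqrt2}(1,0,1),\qquad u_3=\tfrac12(\sqrt3,1,0)$$
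satisfy $u_1^{\mathsf T}u_2=u_2^{\mathsf T}u_3=\sqrt6/4>3/5$ and $u_1^{\mathsf T}u_3=1/4>9/41$, which is (21).

The network simulated in [4] has rates proportional to $3/70$, $4/21$, and $3/70$. Their ratio is $40/9$. Under Assumptions 2–4, its sufficiently weak links can thus be weakened without limit at a fixed small step-size.

## 5. CONCLUSIONS

We determined how unequally $T$ weakly linked teams may listen while m-ATC-ITC remains uniformly stable in every smooth strongly monotone game with correct pooled knowledge. Any ratio up to $42.5$ is safe for every number of teams, and no ratio above $e^{2\ell_\infty}$ has this property. Beyond $R_T$, the teams can remain in stable disagreement, and for $T\ge5$ this can happen before any quadratic game becomes unstable. It remains open whether $\Theta>\pi$ produces a trap for every pattern of five or more distinct rates, and what the sharp ratio is for quadratic games with $T\ge5$.
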